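# Same Gradients, Different Minima: Closeness Is Identifiable Exactly When Tasks Are Visited More Than d/2 Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) link downstream generalization to *closeness*, the variance of the task-specific minimizers. They pursue it with Nexus, an optimizer that evaluates each minibatch once. We ask whether the observations of such an optimizer determine closeness at all. Suppose that unlimited smooth, strongly convex tasks on $\mathbb R^d$ are available, and that each can be queried for its loss and gradient at most $k$ times. We prove that closeness is determined *if and only if $k>d/2$*. Above this threshold, the whole law of the minimizer is determined. At or below it, two distributions of quadratic tasks can give exactly the same observations and differ in closeness by an arbitrarily large factor. For condition number $\kappa$, we find the exact high-dimensional limit of this factor. It is $\kappa^2$ for one visit and $\Theta(1+\kappa^2/k^4)$ in general, and it is nearly attained in dimension $O(k^2(1+\log\kappa)^2)$. Consequently, there are two-basin landscapes on which no single-pass optimizer selects the close basin more reliably than a coin flip, however long it trains.

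## 1 Introduction

Pretraining minimizes an average of many task losses. Chen et al. [1] distinguish minimizers of this average that lie near the minimizers of the individual tasks from those that lie far from them, and argue that the former generalize better. Because task minimizers are expensive to compute, they bound closeness by gradient disagreement and design Nexus to reduce that disagreement. The version used in their experiments treats minibatches as tasks and takes one gradient from each.

This raises a question that comes before the design of any optimizer: *How often must each task be visited before the observations determine how close the minimizers are?*

Two kinds of quadratic task show the difficulty. A **distant, flat** task has its minimizer at distance $\kappa$ from the origin, along a direction of curvature $1$. A **close, sharp** task has its minimizer at distance $1$, along a direction of curvature $\kappa$. Their gradients at the origin can be equal, although their squared distances differ by a factor $\kappa^2$.

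This example does not settle the question. An optimizer can query different tasks at different points, so with enough data it learns the law of the gradient *everywhere*. In one dimension this is enough, because $\Pr(\theta^*\le\theta)=\Pr(\mathcal L'(\theta)\ge0)$. Hiding the relevant direction by a random rotation does not settle the question either, since any nonzero statistical difference is eventually detected.

We show that the answer is $\lfloor d/2\rfloor+1$ visits (Theorems 2.2 and 2.3). We then determine how much remains unknown with few visits, with the exact constant for quadratics (Theorem 3.1) and the exact order for general tasks (Theorem 3.2). Corollary 3.3 draws the consequence for optimizers.

Existing query lower bounds concern one instance and a bounded total number of queries. Ours hold for infinitely many tasks, because the two laws of the observations are equal. Appendix A.1 discusses earlier work.

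## 2 Identifiability of Closeness: A Threshold at Half the Dimension

### 2.1 Problem Formulation

Fix $\kappa>1$ and $k\ge1$. Let $\mathcal C_{d,\kappa}$ be the class of $C^2$ losses $\mathcal L:\mathbb R^d\to\mathbb R$ with $I\preceq\nabla^2\mathcal L\preceq\kappa I$, and let $\mathcal Q_{d,\kappa}$ be its quadratic members. Write $\theta^*$ for the minimizer of $\mathcal L$. As in [1], the **closeness** of a task distribution $\mathcal P$ is

$$\sigma^2(\mathcal P)=\mathbb E_{\mathcal P}\|\theta^*-\mathbb E_{\mathcal P}\theta^*\|^2 .$$

Smaller values mean closer minimizers.

A *query* to $\mathcal L$ at $\theta$ returns $(\mathcal L(\theta),\nabla\mathcal L(\theta))$. A **$k$-visit algorithm** has access to an infinite i.i.d. sequence of tasks and queries each at most $k$ times. It may be randomized and adaptive, may interleave tasks, and has unlimited computation. Single-pass SGD, AdamW, Muon and the practical form of Nexus [1, Algorithm 3] are one-visit algorithms when their minibatches are i.i.d.

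Call $\mathcal P$ and $\mathcal P'$ **$k$-twins** if, for all $\theta_1,\dots,\theta_k$, the responses $(\mathcal L(\theta_i),\nabla\mathcal L(\theta_i))_{i\le k}$ have the same joint law under both. Even $1$-twins have the same population loss, gradient covariance and expected gradient cosine similarity at every point.

**Lemma 2.1 (Twins Are Indistinguishable, Proof in Appendix B.1).** *Two distributions of $C^1$ tasks are $k$-twins if and only if the transcript of every $k$-visit algorithm has the same law under both.*

The **ambiguity** of closeness on a class $\mathcal F$ is

$$A_k(\mathcal F)=\sup\left\{\frac{\sigma^2(\mathcal P)}{\sigma^2(\mathcal P')}:\ \mathcal P,\mathcal P'\text{ are $k$-twins on }\mathcal F,\ \ 0<\sigma^2(\mathcal P')<\infty\right\}.$$

### 2.2 More Than d/2 Visits Determine Closeness

**Theorem 2.2 (Identification above the Threshold, Proof in Appendix B.2).** *If $2k>d$, then any two $k$-twins on $\mathcal C_{d,\kappa}$ give the same joint law to $(\theta^*,\mathcal L(\theta^*))$. In particular, $A_k(\mathcal C_{d,\kappa})=1$.*

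The proof never solves an individual task. It expresses a test function of $\theta^*$ as an integral whose integrand has degree $d-1$ in the Hessian. One query supplies the loss and gradient. Each further query supplies a Hessian-vector product, and the symmetry of the Hessian lets each product account for *two* degrees. Thus $2(k-1)\ge d-1$ is enough.

### 2.3 At Most d/2 Visits Leave Closeness Undetermined

**Theorem 2.3 (Failure at and below the Threshold, Proof in Appendix B.3).** *If $2k\le d$, then $A_k(\mathcal Q_{d,\kappa})>1$ for every $\kappa>1$. Moreover, for fixed $k$ and $d$,*

$$\lim_{\kappa\to\infty}A_k(\mathcal Q_{d,\kappa})=\infty .$$

Without a bound on the condition number, one visit therefore separates complete identification from the absence of any finite approximation factor.

The obstruction is algebraic. A quadratic is described by a symmetric matrix of size $d+1$, and $k$ queries test it only against matrices of rank at most $2k$. When $2k\le d$, all these test matrices have determinant zero. The corresponding differential operator produces perturbations of the task distribution that no query detects.

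## 3 Ambiguity of Closeness in High Dimension

### 3.1 Polynomial Approximation Gives the Exact Ambiguity

Define

$$R_k(\kappa)=\min\{R:\ \text{some polynomial $p$ of degree at most $2k-2$ has } 1\le s^2p(s)\le R\text{ on }[1,\kappa]\}.$$

We first treat quadratic tasks.

**Theorem 3.1 (Ambiguity in the Quadratic Case, Proof in Appendix B.4).** *Write $R=R_k(\kappa)$.*

*(a) For every $d$, we have $A_k(\mathcal Q_{d,\kappa})\le R$.*

*(b) Let $0<\varepsilon<1/8$ and $d\ge65k^2(1+\log R)^2/\varepsilon^2$. There are compactly supported, rotation-invariant $k$-twins $\mathcal P_{\rm far},\mathcal P_{\rm close}$ on $\mathcal Q_{d,\kappa}$ with*

$$\sigma^2(\mathcal P_{\rm far})\ge(1-8\varepsilon)\,R\,\sigma^2(\mathcal P_{\rm close})>0 .$$

*They also satisfy*

$$\mathcal P_{\rm far}(\|\theta^*\|^2\ge R)\ge1-5\varepsilon,\qquad \mathcal P_{\rm close}(\|\theta^*\|^2\le1+2\varepsilon)\ge1-5\varepsilon .$$

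*Hence $\lim_{d\to\infty}A_k(\mathcal Q_{d,\kappa})=R_k(\kappa)$.*

*(c) We have $R_1(\kappa)=\kappa^2$ and $R_k(\kappa)\le\coth^4(k/\sqrt\kappa)$. With absolute constants, $R_k(\kappa)=\Theta(1+\kappa^2/k^4)$.*

The bound in (a) comes from a Krylov computation on each task separately. Part (b) says that, in high dimension, pooling infinitely many tasks does not improve its worst-case factor.

The required dimension is modest. With one visit, $\kappa=10^3$ and $1.5\times10^8$ parameters, the ambiguity exceeds $9\times10^5$, against an upper bound of $10^6$. By rotation invariance, both twins have their population minimizer at the origin. Their $\sigma^2$ is therefore also the mean squared distance from the pretraining minimizer to the task minimizers.

The same order holds for general losses.

**Theorem 3.2 (Ambiguity beyond Quadratics, Proof in Appendix B.5).** *There is an absolute constant $C$ such that $A_k(\mathcal C_{d,\kappa})=\Theta(1+\kappa^2/k^4)$ whenever $d\ge Ck^2(1+\log\kappa)^2$. For one visit, $A_1(\mathcal C_{d,\kappa})\le\kappa^2$, with equality in the limit $d\to\infty$.*

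### 3.2 No Optimizer Can Always Select the Close Basin

An optimizer might hope to favor close minima without measuring closeness. Placing twins in two basins rules this out. Following [1], we measure the closeness of a basin using each task's local minimizer nearest to the basin's center.

**Corollary 3.3 (Basin Selection, Proof in Appendix B.6).** *Under the conditions of Theorem 3.1(b), there are two distributions of smooth tasks with the following properties.*

1. *They have the same population loss, whose global minimizers are two points $z$ and $-z$.*
2. *Under the first, the closeness at $z$ is at least $(1-8\varepsilon)R_k(\kappa)$ times the closeness at $-z$. Under the second, the two basins exchange roles.*
3. *The trajectory of every $k$-visit optimizer has the same law under both. So does its final loss on a fresh task, even after $k-1$ gradient steps on that task.*

*In particular, under one of the two distributions the optimizer ends in the close basin with probability at most $1/2$.*

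## 4 Discussions

### 4.1 Gradient Disagreement Is an Optimal One-Visit Certificate

The first inequality of [1, Theorem 3.1] amounts, in our normalization, to bounding the mean squared distance to the task minimizers by $\mathbb E\|\nabla\mathcal L\|^2$. This can be loose by a factor $\kappa^2$. Theorem 3.1 shows that no one-visit statistic improves this factor in high dimension. Any valid upper bound takes the same value on both twins, so it overestimates $\sigma^2(\mathcal P_{\rm close})$ by nearly $\kappa^2$.

### 4.2 Decoupling Curvature from Location Restores Identifiability

Our results are consistent with the quadratic model of [1, Theorem 2.1], in which all tasks share one Hessian. A weaker assumption already removes the obstruction.

**Proposition 4.1 (Independent Curvature, Proof in Appendix B.7).** *Let $\mathcal P,\mathcal P'$ be $1$-twins on $\mathcal Q_{d,\kappa}$ with finite closeness. If the Hessian and the minimizer are independent under each, then $\sigma^2(\mathcal P)=\sigma^2(\mathcal P')$.*

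The ambiguity thus requires dependence between a task's curvature and the location of its minimizer. This is relevant to Nexus, because Chen et al. report that it changes the leading Hessian eigenvalues as well as closeness. Their direct distance measurements optimize each task repeatedly. Our results show that single-pass gradient statistics cannot in general replace such measurements.

## 5 Conclusion and Limitation

Closeness is determined by $k$ visits per task exactly when $k>d/2$. For quadratics in high dimension, it is determined only up to the factor $R_k(\kappa)$, which equals $\kappa^2$ for single-pass training. Reducing this factor to a constant takes on the order of $\sqrt\kappa$ visits per task, and additional tasks cannot substitute for them.

**Limitations.** The twins are worst-case constructions, and we make no claim that language-model data resemble them. The lower bounds do not cover a fixed set of sources revisited without limit. Theorem 2.2 gives no efficient estimator. For $k\gg\sqrt\kappa$, the ambiguity for quadratics is exponentially close to $1$, even below the threshold. The rate of divergence in Theorem 2.3 at fixed dimension remains open.

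## References

[1] H. Chen, H. Zhang, X. Li, Y. Dong, K. Shen, J. Zhu. Nexus: Same pretraining loss, better downstream generalization via common minima. arXiv:2604.09258, 2026.

[2] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[3] S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[4] Y. Dandi, L. Barba, M. Jaggi. Implicit gradient alignment in distributed and federated learning. AAAI, 2022.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[6] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[7] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

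[8] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. Journal of the ACM, 2024.

[9] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications.* Princeton, 2010.

[11] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. Annals of Statistics, 1992.

[12] M. Masten. Random coefficients on endogenous variables in simultaneous equations models. Review of Economic Studies, 2018.

[13] I. Botosaru, J. Powell. Moments of random coefficients in short panels. arXiv:2608.31085, 2026.

[14] C. Bélisle, J.-C. Massé, T. Ransford. When is a probability measure determined by infinitely many projections? Annals of Probability, 1997.

[15] S. Maes, R. Malhotra. Beyond the mean: Testing consumer rationality through higher moments of demand. arXiv:2407.01538, 2024.

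[16] S. Caracciolo, A. Sokal, A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. Advances in Applied Mathematics, 2013.

[17] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*, Appendix G. Cambridge, 2008.

[18] E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill, 1966.

[19] T. Rivlin. *Chebyshev Polynomials.* Wiley, 1990.

[20] D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. Journal of Optimization Theory and Applications, 2021.

[21] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optimization Methods and Software, 2021.

# Appendix

## A Preliminaries

### A.1 Related Work

**Gradient Alignment.** Sequential updates can implicitly align task gradients [2, 3, 4], and Chen et al. [1] connect this effect to the distance between minimizers. These works analyze particular algorithms, whereas we study the information available to all of them. Oracles that allow a fixed number of queries per sample are standard in stochastic optimization [5].

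**Query Lower Bounds.** Lower bounds for minimizing a single quadratic go back to [6], with randomized versions in [7, 9]. Closest to Theorem 3.1 are Chewi et al. [8] and Dereziński, Epperly and Meyer [9]. From them we take the idea of using polynomial approximation to choose spectra with matching moments and then rotating at random. Their instances are approximately indistinguishable, which suffices for one matrix but gives no bound against unlimited independent tasks. Our additional ingredient is identity (6), which leads to exact equality of laws. The upper bound in Theorem 3.1(a) is the classical moment method [10].

**Random Coefficient Models.** Recovering a population from a few observations of each member is an established problem in statistics and econometrics [11, 12]. Botosaru and Powell [13] characterize which coefficient moments a short linear panel identifies. Perturbing a density by a differential operator whose symbol vanishes on the observed directions is a known device [13, 14], which we use in Step 1 of Appendix B.3. Maes and Malhotra [15] use the symmetry of the Slutsky matrix to identify its mean, much as we use the symmetry of the Hessian. Proposition 4.1 follows the moment approach of [11]. Our target, the minimizer, is a non-polynomial function of the coefficients. To our knowledge, neither its identification threshold nor its ambiguity was previously known.

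### A.2 Notations

For a signed measure $\nu$, let $\nu_\pm$ be its positive and negative parts and $\|\nu\|$ its total variation mass. Call $\nu$ **$k$-invisible** if its image under the response map at any $k$ points is zero. If $\nu\neq0$ is $k$-invisible, then $\nu_+$ and $\nu_-$ have equal mass, and their normalizations are $k$-twins.

Write a quadratic as

$$\mathcal L(\theta)=\tfrac12\theta^\top H\theta+b^\top\theta+b_0=\tfrac12\tilde\theta^\top W\tilde\theta,\qquad \tilde\theta=\binom\theta1,\qquad W=\begin{pmatrix}H&b\\b^\top&2b_0\end{pmatrix}.$$

For a symmetric matrix $\Lambda=\begin{pmatrix}M&u\\u^\top&\tau\end{pmatrix}$, put

$$\langle\Lambda,\mathcal L\rangle=\tfrac12\operatorname{tr}(\Lambda W)=\tfrac12\operatorname{tr}(MH)+u^\top b+\tau b_0 .$$

Every linear functional of $k$ responses has this form:

$$\sum_{i\le k}\big(v_i^\top\nabla\mathcal L(\theta_i)+t_i\mathcal L(\theta_i)\big)=\langle\Lambda,\mathcal L\rangle,\qquad \Lambda=\sum_{i\le k}(y_i\tilde\theta_i^\top+\tilde\theta_iy_i^\top),\qquad y_i=\binom{v_i}0+\frac{t_i}2\tilde\theta_i .$$

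We call such a $\Lambda$ a **$k$-test**. Its rank is at most $2k$. By Fourier uniqueness, a signed measure on quadratics is $k$-invisible if it annihilates $e^{\mathrm i\langle\Lambda,\cdot\rangle}$ for every $k$-test. If it has compact support, it suffices that it annihilate all powers $\langle\Lambda,\cdot\rangle^q$, $q\ge0$.

### A.3 Cited Results

**(F1) Symmetric Cayley identity [16].** For symmetric $H\succ0$, let $\partial$ be the matrix of operators $\partial_{ij}=(1+\delta_{ij})\,\partial/\partial H_{ij}$. Then

$$\det(\partial/2)(\det H)^s=s\left(s+\tfrac12\right)\cdots\left(s+\tfrac{d-1}2\right)(\det H)^{s-1}.$$

**(F2) Reiter's property [17].** Let $G$ be a solvable Lie group, $K\subset G$ compact and $\delta>0$. There is a compactly supported probability measure $\pi$ on $G$ whose right translate by any element of $K$ differs from $\pi$ by at most $\delta$ in total variation mass. This is the usual statement for amenable groups, after inversion and truncation.

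**(F3) Alternation [18].** Suppose that every nonzero member of an $n$-dimensional space of continuous functions on a compact interval has at most $n-1$ zeros. Then the error of the best uniform approximation to a continuous function from this space attains its maximum modulus, with alternating signs, at $n+1$ points.

**(F4) Chebyshev extremality [19].** If $\deg p\le n$ and $|p|\le1$ on $[-1,1]$, then $|p''(y)|\le T_n''(y)$ for $y\ge1$. Also $T_n''(\cosh x)\le n^4e^{nx}/3$ for $x\ge0$, because $T_n''$ is a nonnegative combination of $T_0,\dots,T_{n-2}$ and $T_n''(1)=n^2(n^2-1)/3$.

**(F5) Making gradients small [20, 21].** For a convex $\kappa$-smooth loss with minimizer $\theta^*$, a deterministic method started at $x$ uses at most $k$ queries and returns $y$ and $\nabla\mathcal L(y)$ with $\|\nabla\mathcal L(y)\|\le C_0\kappa\|x-\theta^*\|/k^2$. Here $C_0$ is absolute. The method is Nesterov's accelerated method followed by OGM-G.

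## B Proofs of Main Theorems

### B.1 Proof of Lemma 2.1

Nonadaptive algorithms give the "if" direction. We prove the converse.

**Step 1: Conditioning on One Response.** Let $\mathcal P,\mathcal P'$ be $k$-twins and fix $\theta_1$. Let $\mathcal P_y,\mathcal P'_y$ be regular conditional laws given the response $y$ at $\theta_1$. These exist because $C^1(\mathbb R^d)$ is Polish.

Fix rational points $\theta_2,\dots,\theta_k$. By uniqueness of disintegration, the responses there have the same law under $\mathcal P_y$ and $\mathcal P'_y$ for almost every $y$. One null set serves for all rational tuples, and continuity of $\mathcal L$ and $\nabla\mathcal L$ extends the equality to all tuples. Thus $\mathcal P_y,\mathcal P'_y$ are $(k-1)$-twins for almost every $y$.

**Step 2: Induction on the Number of Queries.** Fix the algorithm's random seed. We prove a more general statement, in which the tasks are independent, the two possible laws of task $i$ are $k_i$-twins, and task $i$ receives at most $k_i$ queries.

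The first query is deterministic, so its response has the same law in both cases. Conditioning on it preserves independence. By Step 1, it also preserves the hypothesis with one $k_i$ reduced by one. Induction gives equality of the laws of all finite transcripts, and hence of infinite ones. ∎

### B.2 Proof of Theorem 2.2

Write $g=\nabla\mathcal L(\theta)$ and $H=\nabla^2\mathcal L(\theta)$. Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, with $\omega_1=2$.

**Step 1: An Integral Formula for the Minimizer.** For $\Psi\in C_c^1(\mathbb R^d)$, polar coordinates give

$$\Psi(0)=-\frac1{\omega_d}\int\frac{\nabla\Psi(y)^\top y}{\|y\|^d}\,dy .$$

Fix $\varphi\in C_c^\infty(\mathbb R^d\times\mathbb R)$ and put $\psi(\theta)=\varphi(\theta,\mathcal L(\theta))$. The map $\nabla\mathcal L$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Take $\Psi=\psi\circ(\nabla\mathcal L)^{-1}$ and substitute $y=g$. Since $\nabla\Psi=H^{-1}\nabla\psi$ and $dy=\det H\,d\theta$,

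$$\varphi(\theta^*,\mathcal L(\theta^*))=-\frac1{\omega_d}\int\sum_{i,j}B_{ij}\operatorname{adj}(H)_{ij}\,d\theta,\qquad B=\frac{\nabla\psi\,g^\top}{\|g\|^d}.\tag{1}$$

We set $B=0$ where $g=0$. By the chain rule, $B$ is a fixed function of $(\theta,\mathcal L(\theta),g)$.

**Step 2: Two Hessian Factors per Query.** Each entry of $H$ is a linear combination of forms $x^\top Hx$. By symmetry of $H$,

$$2(x^\top Hx)(y^\top Hy)=(x^\top Hx)^2+(y^\top Hy)^2-\big((x+y)^\top H(x-y)\big)^2 .$$

Each square on the right depends on a single product $Hv$.

An entry of $\operatorname{adj}(H)$ has degree $d-1\le2(k-1)$. Expand it into products of forms $x^\top Hx$ and group the factors in pairs, leaving at most one unpaired. This writes the entry as a finite sum of terms, each a polynomial in $(Hv_1,\dots,Hv_{k-1})$ for fixed vectors that depend on the term.

At a fixed $\theta$, the tuple $(\mathcal L(\theta),g,Hv_1,\dots,Hv_{k-1})$ is a pointwise limit of functions of the responses at $\theta,\theta+tv_1,\dots,\theta+tv_{k-1}$, as $t\to0$. It therefore has the same law under $k$-twins.

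**Step 3: Taking Expectations.** We claim that $\int\|B\|\,d\theta$ is bounded uniformly over tasks. The matrix $B$ vanishes outside a fixed compact set. For $d\ge2$, the inequality $\|g\|\ge\|\theta-\theta^*\|$ gives

$$\|B\|\le C_\varphi\big(\|\theta-\theta^*\|^{1-d}+\|\theta-\theta^*\|^{2-d}\big),$$

whose integral over that set is bounded uniformly in $\theta^*$. For $d=1$, we have $|B|\le|\psi'|$. Its integral is uniformly bounded because $\varphi$ has compact support and $\mathcal L$ is monotone on each side of $\theta^*$.

Hence $\mathbb E\|B\|<\infty$ for almost every $\theta$. The polynomials in Step 2 are bounded on $\mathcal C_{d,\kappa}$. So for almost every $\theta$, the integrand of (1) has the same expectation under both twins. By Fubini's theorem, $\mathbb E\varphi(\theta^*,\mathcal L(\theta^*))$ is the same under both. Since $\varphi$ is arbitrary, the laws agree. ∎

### B.3 Proof of Theorem 2.3

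**Step 1: Invisible Perturbations.** Let $\mathcal D$ be the constant-coefficient differential operator in $(H,b,b_0)$ defined by

$$\mathcal De^{\langle\Lambda,\cdot\rangle}=\det(\Lambda)\,e^{\langle\Lambda,\cdot\rangle}.$$

It is homogeneous of order $d+1$. For a smooth compactly supported function $\varphi$ of the coefficients, let $\nu$ have density $\mathcal D\varphi$. Integration by parts gives

$$\int e^{\mathrm i\langle\Lambda,\cdot\rangle}d\nu=(-\mathrm i)^{d+1}\det(\Lambda)\int\varphi\,e^{\mathrm i\langle\Lambda,\cdot\rangle}.$$

Every $k$-test has rank at most $2k\le d$ and is therefore singular. Thus $\nu$ is $k$-invisible.

**Step 2: The Perturbations Change Closeness.** We have $\det\Lambda=\tau\det M-u^\top\operatorname{adj}(M)u$. On functions independent of $b_0$, it follows that

$$\mathcal D=-\sum_{i,j}\operatorname{adj}(\partial)_{ij}\,\partial_{b_i}\partial_{b_j},$$

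with $\partial$ as in (F1). Also

$$\partial_{b_i}\partial_{b_j}(b^\top H^{-1}b)=2(H^{-1})_{ij}=\partial_{ij}\log\det H .$$

Differentiating (F1) at $s=0$ gives $\det(\partial)\log\det H=2(d-1)!/\det H$. Therefore

$$\mathcal D(b^\top H^{-1}b)=-d\,\det(\partial)\log\det H=-\frac{2\,d!}{\det H}.$$

Since $\theta^*=-H^{-1}b$, we have $(\theta_i^*)^2=-\frac{\partial}{\partial H_{ii}}\,b^\top H^{-1}b$. This derivative commutes with $\mathcal D$, so

$$\mathcal D(\theta_i^*)^2=-\frac{2\,d!\,(H^{-1})_{ii}}{\det H}<0.\tag{2}$$

Choose a nonzero $\varphi\ge0$ supported where $I\prec H\prec\kappa I$ and $\theta_1^*>0$. By (2), both $\int\|\theta^*\|^2d\nu$ and $\int(\theta_1^*)^2d\nu$ are nonzero.

Normalize $\nu_\pm$ and average each with its image under $\mathcal L(\theta)\mapsto\mathcal L(-\theta)$. The results are $k$-twins with mean minimizer zero and different positive values of $\sigma^2$. Hence $A_k(\mathcal Q_{d,\kappa})>1$.

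**Step 3: A Group That Preserves Invisibility.** Let $G$ be the group of maps

$$\mathcal L(\theta)\mapsto t\,\mathcal L(A^{-1}(\theta-y))+c,$$

where $t>0$, $c\in\mathbb R$, $y_1=0$, and $A$ is lower triangular with positive diagonal. This is a solvable Lie group. It preserves $k$-invisibility, because a response of the transformed task is a fixed function of one response of the original task.

Let $\mathcal X$ be the set of quadratics with $H\succ0$ and $\theta_1^*>0$. The image of $\frac12\|\theta-e_1\|^2$ has minimizer $Ae_1+y$, inverse Hessian $AA^\top/t$ and minimum value $c$. Each member of $\mathcal X$ arises exactly once in this way. Indeed, $t=(\theta_1^*)^2/(H^{-1})_{11}$, the matrix $A$ is the Cholesky factor of $tH^{-1}$, and $y=\theta^*-Ae_1$.

We may thus identify $\mathcal X$ with $G$ homeomorphically. The action becomes left multiplication, and $\Phi=(\theta_1^*)^2=A_{11}^2$ becomes a multiplicative function on $G$.

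**Step 4: Amplifying the Difference.** Multiply $\nu$ by a nonzero scalar so that the signed measure $\alpha=\Phi\nu$ has total integral $1$. Apply (F2) to its support. Then

$$\|\pi*\alpha-\pi\|\le\delta\|\alpha\|.$$

Because $\Phi$ is multiplicative,

$$\nu':=\Phi^{-1}(\pi*\alpha)=(\Phi^{-1}\pi)*\nu .$$

This is a mixture of left translates of $\nu$, so it is $k$-invisible. It also has compact support. Since $\pi\ge0$ and $\pi*\alpha$ has total integral $1$,

$$\int\Phi\,d\nu'_+\ge1,\qquad 0<\int\Phi\,d\nu'_-\le\delta\|\alpha\|.$$

Normalize and symmetrize $\nu'_\pm$ as in Step 2. Then apply the linear change of variables that multiplies $\theta_2^*,\dots,\theta_d^*$ by a small positive number. The distributions remain twins. As that number tends to zero, their ratio of closeness tends to a value at least $1/(\delta\|\alpha\|)$.

For each choice of that number, the supports are compact. After multiplying all losses by one constant, they lie in $\mathcal Q_{d,\kappa'}$ for some finite $\kappa'$. Since $\delta$ is arbitrary and $A_k(\mathcal Q_{d,\kappa'})$ is nondecreasing in $\kappa'$, the limit is infinite. ∎

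### B.4 Proof of Theorem 3.1

#### B.4.1 The Upper Bound

Fix $x$ and query $g=\nabla\mathcal L(x)=H(x-\theta^*)$. Since $\nabla\mathcal L(x+v)-g=Hv$, another $k-1$ adaptive queries give $Hg,\dots,H^{k-1}g$. These determine $Y=g^\top p(H)g$ for the polynomial $p$ that defines $R$, and

$$\|x-\theta^*\|^2\le Y\le R\|x-\theta^*\|^2 .$$

For twins $\mathcal P,\mathcal P'$, choose $x=\mathbb E_{\mathcal P'}\theta^*$. Lemma 2.1 gives

$$\sigma^2(\mathcal P)\le\mathbb E_{\mathcal P}\|x-\theta^*\|^2\le\mathbb E_{\mathcal P}Y=\mathbb E_{\mathcal P'}Y\le R\,\sigma^2(\mathcal P').\tag{3}$$

#### B.4.2 Construction of the Twins

**Step 1: Choosing Curvatures and Weights.** Let $\eta\in(0,1)$ be the error of the best uniform approximation to $1$ on $[1,\kappa]$ from the span of $s^2,\dots,s^{2k}$. Rescaling polynomials shows that $R=(1+\eta)/(1-\eta)$. By (F3), the error function takes the values $\pm\eta$ alternately at points $s_1<\dots<s_{2k}$.

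For a constant $a>0$, put

$$w_j=\frac{a}{s_j^2\prod_{i\ne j}(s_i-s_j)} .$$

The signs alternate, and $w_1>0$. In divided-difference notation,

$$\sum_jw_j\psi(s_j)=-a\,[s_1,\dots,s_{2k}]\frac{\psi(s)}{s^2},\qquad \sum_{j\ge2}w_j=-a\,[s_2,\dots,s_{2k}]\frac1{s^2(s-s_1)} .$$

The first formula shows that the weights annihilate $s^2,\dots,s^{2k}$. It also gives $\sum_jw_j>0$, because the odd derivatives of $s^{-2}$ are negative. Pairing the weights with the error function then gives $\sum_jw_j=\eta\sum_j|w_j|$.

The second formula gives $\sum_{j\ge2}w_j<0$, because the even derivatives of $s^{-2}(s-s_1)^{-1}$ are positive for $s>s_1$.

Let $w_j^\pm=\max(\pm w_j,0)$, and choose $a$ so that $\sum_jw_j^-=1$. We obtain

$$\sum_jw_j^+=R,\qquad\sum_{j\ge2}|w_j|\le2,\qquad\sum_jw_js_j^q=0\quad(2\le q\le2k).\tag{4}$$

Choose one more point $s_0\in[1,\kappa]$, distinct from the others. By Lagrange interpolation, there are numbers $\beta_0,\dots,\beta_{2k}$ such that

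$$\sum_{j=0}^{2k}\beta_j\psi(s_j)=-\tfrac12\psi(0)\sum_{j=1}^{2k}w_js_j\qquad\text{whenever }\deg\psi\le2k.\tag{5}$$

**Step 2: A Family of Rotated Quadratics.** Take multiplicities $n=(n_0,\dots,n_{2k})$ with sum $d$, where $n_0\ge0$ and $n_j\ge1$ for $j\ge1$. Let $D$ be the diagonal matrix with blocks $s_jI_{n_j}$. Given $r_1,\dots,r_{2k}\ge0$, let $m$ have entry $\sqrt{r_j}$ in the first coordinate of block $j$, and zeros elsewhere. Put $r_0=0$.

For a Haar-distributed orthogonal matrix $O$, consider the task

$$\mathcal L_O(\theta)=\tfrac12(O\theta-m)^\top D(O\theta-m)+c .$$

It belongs to $\mathcal Q_{d,\kappa}$, its law is rotation-invariant, and $\|\theta^*\|^2=\sum_jr_j$.

Let $V_q$ be the span of the polynomials $\langle\Lambda,\cdot\rangle^q$ over all $k$-tests. For $f\in V_q$, put $F(n,r,c)=\mathbb Ef(\mathcal L_O)$. Write $n^{(j)}=n+2e_1-2e_j$.

The next two steps prove that $F$ is a polynomial in $(r,c)$ and that

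$$\sum_{j=1}^{2k}w_j\,\partial_{r_j}F(n^{(j)},r,c)+\sum_{j=0}^{2k}\beta_j\,\partial_cF(n^{(j)},r,c)=0\tag{6}$$

whenever $n_0\ge2$, $n_1\ge1$, and $n_j\ge3$ for $j\ge2$.

**Step 3: The Identity for Gaussian Matrices.** First replace $O$ by a $d\times d$ matrix $X$ with i.i.d. standard Gaussian entries. For a sufficiently small $k$-test $\Lambda$, define

$$\Delta(s)=\det(I-sM),\qquad\Gamma(s)=\Delta(s)\big(s\tau+s^2u^\top(I-sM)^{-1}u\big).$$

The Schur complement formula gives

$$\Gamma(s)=-\det\big(\operatorname{diag}(I_d,0)-s\Lambda\big).$$

Since $\operatorname{rank}\Lambda\le2k$, both $\Delta$ and $\Gamma$ are polynomials of degree at most $2k$. They satisfy $\Delta(0)=1$, $\Gamma(0)=0$ and $\Gamma'(0)=\tau$.

The $i$th row $x$ of $X$, with $D_{ii}=s$, contributes

$$\tfrac s2x^\top Mx-sm_iu^\top x+\tfrac12\tau sm_i^2$$

to $\langle\Lambda,\mathcal L_X\rangle$. Gaussian integration over the independent rows gives

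$$Z(n,r,c):=\mathbb Ee^{\langle\Lambda,\mathcal L_X\rangle}=e^{\tau c}\prod_{j=0}^{2k}\Delta(s_j)^{-n_j/2}\exp\!\left(\frac{r_j\Gamma(s_j)}{2\Delta(s_j)}\right).$$

In particular, $Z(n^{(j)},r,c)=Z(n,r,c)\,\Delta(s_j)/\Delta(s_1)$. The left side of (6), with $Z$ in place of $F$, is therefore

$$\frac{Z(n,r,c)}{\Delta(s_1)}\left(\frac12\sum_{j=1}^{2k}w_j\Gamma(s_j)+\tau\sum_{j=0}^{2k}\beta_j\Delta(s_j)\right).$$

By (4), the first term in parentheses is $\frac\tau2\sum_jw_js_j$. By (5), the second is its negative. So the expression vanishes.

Replace $\Lambda$ by $t\Lambda$ and compare Taylor coefficients in $t$. This proves polynomiality and (6) for $\mathbb Ef(\mathcal L_X)$, for every $f\in V_q$.

**Step 4: Transfer to Orthogonal Matrices.** In the polar decomposition $X=OS$, the matrix $O$ is Haar-distributed and independent of $S=(X^\top X)^{1/2}$. Moreover, $\mathcal L_X=\mathcal L_O\circ S$. On homogeneous polynomials of degree $q$ in the coefficients, define

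$$(\mathcal Sf)(\mathcal L)=\mathbb E_Sf(\mathcal L\circ S).$$

This operator does not depend on $(n,r,c)$. It maps $V_q$ into itself, since $k$ responses of $\mathcal L\circ S$ are linear functions of $k$ responses of $\mathcal L$.

It is also injective. Composition with $S$ acts by $W\mapsto\tilde SW\tilde S$, where $\tilde S=\operatorname{diag}(S,1)$. Almost surely, this map is self-adjoint and positive definite for the Frobenius inner product. The same is true of its $q$th symmetric tensor power, and hence of the expectation $\mathcal S$ of that power.

Since $V_q$ is finite-dimensional, every $f\in V_q$ equals $\mathcal Sf'$ for some $f'\in V_q$. Then $\mathbb Ef(\mathcal L_O)=\mathbb Ef'(\mathcal L_X)$ for all $(n,r,c)$, and Step 3 proves (6).

**Step 5: A Path from Close to Distant Minimizers.** Put

$$\ell=1+\log R,\qquad N=\lceil16k\ell^2/\varepsilon^2\rceil .$$

For $i=(i_2,\dots,i_{2k})\in\{0,\dots,N\}^{2k-1}$, take $n_0=2$ and $n_j=2i_j+1$ for $j\ge2$. Assign the remaining dimensions to $n_1$. Then $n_1\ge1$, because

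$$3+(2k-1)(2N+1)\le2k(2N+1)\le64k^2\ell^2/\varepsilon^2+6k\le d .$$

For $t,U_2,\dots,U_{2k}\in[0,1]$, set

$$r_1=tw_1,\qquad r_j=w_j^-+tw_j+\varepsilon|w_j|U_j\quad(j\ge2).$$

These numbers are nonnegative, and (4) gives

$$1+t(R-1)\le\|\theta^*\|^2\le1+t(R-1)+2\varepsilon.\tag{7}$$

Write $F_i(t,U,c)$ for $F$ in these coordinates. When all $i_j\ge1$, identity (6) becomes

$$\partial_tF_i+\frac1\varepsilon\sum_{j=2}^{2k}\operatorname{sgn}(w_j)\,\partial_{U_j}(F_{i-e_j}-F_i)+\sum_{j=0}^{2k}\beta_j\,\partial_cF(n^{(j)},r,c)=0.\tag{8}$$

**Step 6: Averaging along the Path.** Define a density on $[0,1]$ and a probability mass function on $\{1,\dots,N\}$ by

$$\rho(x)=\frac{\ell\,e^{-2\ell|x-1/2|}}{1-e^{-\ell}},\qquad h(i)=\int_{(i-1)/N}^{i/N}\rho(x)\,dx .$$

Extend both by zero. Draw independently $U_j\sim\rho$, $i_j\sim h$, and $c$ uniformly from $[0,c_{\max}]$. Let $\Pi_t$ be the resulting law of $(n,r,c)$ at time $t$, and put

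$$\bar\Pi=\int_0^1e^{-\varepsilon t}\Pi_t\,dt .$$

Average (8) over these variables, and integrate against $e^{-\varepsilon t}dt$. We express each of the three terms as the integral of $F$ against a signed measure that does not depend on $f$.

*First term.* Integration by parts in $t$ gives the measure $e^{-\varepsilon}\Pi_1-\Pi_0+\varepsilon\bar\Pi$.

*Second term.* In the $j$th summand, integration by parts replaces $\rho$ by $-\rho'$, where $\rho'$ is the distributional derivative. Summation by parts replaces $h(i)$ by $h(i+1)-h(i)$, for $0\le i\le N$. Call the resulting total measure $\zeta_1$.

Inside $(0,1)$ we have $|\rho'|=2\ell\rho$ almost everywhere. At each endpoint, $|\rho'|$ has an atom of mass $\rho(0)\le2\ell e^{-\ell}$. Hence

$$|\rho'|\le2\ell(\rho+\tilde\rho)$$

for a positive measure $\tilde\rho$ of mass at most $2e^{-\ell}$.

On $[0,1]$, the function $\log\rho$ is $2\ell$-Lipschitz, and $2\ell\le N$. So $|h(i+1)-h(i)|\le(4\ell/N)h(i)$ for $1\le i<N$, and $h(1)=h(N)\le6\ell e^{-\ell}/N$. Hence

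$$|h(\cdot+1)-h|\le\frac{4\ell}N(h+\tilde h)$$

for a positive measure $\tilde h$ of mass at most $3e^{-\ell}$.

The product $(\rho+\tilde\rho)\otimes(h+\tilde h)$ exceeds $\rho\otimes h$ by a measure of mass at most $5e^{-\ell}+6e^{-2\ell}\le8e^{-\ell}$. Each of the $2k-1$ summands has prefactor $8\ell^2/(\varepsilon N)\le\varepsilon/(2k)$. Therefore

$$|\zeta_1|\le\varepsilon\bar\Pi+\Xi,\qquad\Xi\ge0,\qquad\|\Xi\|\le8\varepsilon e^{-\ell}\le3\varepsilon/R .$$

*Third term.* Integration in $c$ gives a measure $\zeta_2$ supported on $c\in\{0,c_{\max}\}$, with $\|\zeta_2\|\le2\sum_j|\beta_j|/c_{\max}$. Choose $c_{\max}$ so that $\|\zeta_2\|\le\varepsilon/R$.

Put $\zeta=\varepsilon\bar\Pi+\zeta_1+\zeta_2$. Then $\zeta\ge-\Xi-|\zeta_2|$, so $\|\zeta_-\|\le4\varepsilon/R$. For all $q\ge0$ and $f\in V_q$, we have shown that

$$\int F\,d(e^{-\varepsilon}\Pi_1+\zeta_+)=\int F\,d(\Pi_0+\zeta_-).\tag{9}$$

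**Step 7: The Twins.** Taking $f=1$ shows that the two positive measures in (9) have the same mass $\lambda=1+\|\zeta_-\|\le1+4\varepsilon$. Normalize each, draw $(n,r,c)$ from it, and then draw the task $\mathcal L_O$. Call the resulting distributions $\mathcal P_{\rm far}$ and $\mathcal P_{\rm close}$, respectively.

They have compact support, so (9) makes them $k$-twins. They are rotation-invariant, so their mean minimizers are zero. By (7), every task in either distribution has $1\le\|\theta^*\|^2\le R+2\varepsilon$, and

$$\sigma^2(\mathcal P_{\rm far})\ge\frac{e^{-\varepsilon}R}\lambda,\qquad\sigma^2(\mathcal P_{\rm close})\le\frac{1+2\varepsilon+(4\varepsilon/R)(R+2\varepsilon)}\lambda\le\frac{1+7\varepsilon}\lambda .$$

The ratio is at least $e^{-8\varepsilon}R\ge(1-8\varepsilon)R$. The components $\Pi_1$ and $\Pi_0$ have weights $e^{-\varepsilon}/\lambda$ and $1/\lambda$, both at least $1-5\varepsilon$. Together with (7), this proves (b).

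#### B.4.3 The Size of the Constant

For $k=1$, the polynomial $p$ is constant, so $R=\kappa^2$. In general, put $x=2\operatorname{artanh}(\kappa^{-1/2})$, so that $\cosh x=(\kappa+1)/(\kappa-1)$.

**Step 1: Upper Bound.** The polynomial

$$\left(\cosh(kx)-T_k\!\left(\frac{\kappa+1-2s}{\kappa-1}\right)\right)^2$$

has degree $2k$ and is divisible by $s^2$. On $[1,\kappa]$ it lies between $(\cosh kx-1)^2$ and $(\cosh kx+1)^2$. Hence

$$R\le\coth^4(kx/2)\le\coth^4(k/\sqrt\kappa)\le(1+\sqrt\kappa/k)^4 .$$

**Step 2: Lower Bound.** Let $\psi(s)=s^2p(s)$ attain $R$, and apply (F4) to $\psi-(R+1)/2$ after an affine change of variable. Since $\psi(0)=\psi'(0)=0$,

$$1\le\psi(1)\le\tfrac12\max_{[0,1]}|\psi''|\le\frac{R-1}{(\kappa-1)^2}\cdot\frac{16k^4}3\,e^{2kx}.$$

If $\kappa\ge4$ and $k\le\sqrt\kappa$, then $x\le2\log3/\sqrt\kappa$, so $e^{2kx}\le81$. This gives $R-1=\Omega(\kappa^2/k^4)$. In all other cases, $1+\kappa^2/k^4\le17$, and $R\ge1$ suffices. ∎

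### B.5 Proof of Theorem 3.2

Run the method of (F5) from $x$ and set

$$Y=\big(\|y-x\|+\|\nabla\mathcal L(y)\|\big)^2 .$$

Strong convexity gives $\|y-\theta^*\|\le\|\nabla\mathcal L(y)\|$. By the triangle inequality,

$$\|x-\theta^*\|\le\sqrt Y\le\|x-\theta^*\|+2\|\nabla\mathcal L(y)\|\le(1+2C_0\kappa/k^2)\|x-\theta^*\|.$$

The argument in (3) gives $A_k(\mathcal C_{d,\kappa})\le(1+2C_0\kappa/k^2)^2$. For $k=1$, taking $Y=\|\nabla\mathcal L(x)\|^2$ gives the bound $\kappa^2$.

The lower bounds follow from Theorem 3.1, since $\mathcal Q_{d,\kappa}\subset\mathcal C_{d,\kappa}$ and $R_k(\kappa)\le\kappa^2$. Take $\varepsilon=1/16$ for the order, and let $\varepsilon\to0$ for the limit. ∎

### B.6 Proof of Corollary 3.3

Choose $B$ with $B^2>R+2\varepsilon$, and $z$ with $\|z\|=3B$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the ball of radius $B$, and zero outside the ball of radius $2B$.

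The twins of Theorem 3.1 share a population loss whose unique minimizer is $0$. Choose a constant $c_1$ above its minimum value, and set

$$\mathcal L(\theta)=c_1+\chi(\theta-z)\big(\mathcal L_+(\theta-z)-c_1\big)+\chi(\theta+z)\big(\mathcal L_-(\theta+z)-c_1\big).$$

Draw $(\mathcal L_+,\mathcal L_-)$ from $\mathcal P_{\rm far}\otimes\mathcal P_{\rm close}$ for the first distribution, and from $\mathcal P_{\rm close}\otimes\mathcal P_{\rm far}$ for the second.

The two cutoffs have disjoint supports, which gives property 1. In the open ball of radius $B$ about $\pm z$, the task equals a translate of $\mathcal L_\pm$ and has exactly one local minimizer. This is the local minimizer nearest to $\pm z$, which gives property 2.

Any $k$ responses of $\mathcal L$ are functions of $k$ responses of each of the independent tasks $\mathcal L_\pm$. The two distributions are therefore $k$-twins. Taking $k-1$ gradient steps on a fresh task and then evaluating it uses $k$ queries, so Lemma 2.1 gives property 3.

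Finally, the probabilities of ending in the two basins sum to at most $1$ and are the same under both distributions. ∎

### B.7 Proof of Proposition 4.1

Let $\mu$ and $\Sigma$ be the mean and covariance of $\theta^*$. By independence, $\mathbb E\nabla\mathcal L(\theta)=(\mathbb EH)(\theta-\mu)$. Its unique zero is $\mu$, so one visit determines $\mu$.

Define $\mathcal T(X)=\mathbb E[HXH]$ on symmetric matrices. Independence also gives

$$\mathbb E\big[\nabla\mathcal L(\mu+v)\nabla\mathcal L(\mu+v)^\top\big]=\mathcal T(\Sigma)+\mathcal T(vv^\top).$$

Taking $v=0$ determines $\mathcal T(\Sigma)$. Varying $v$ determines $\mathcal T$, because the matrices $vv^\top$ span the symmetric matrices.

The map $\mathcal T$ is invertible, since $\operatorname{tr}(X\mathcal T(X))\ge\|X\|_F^2$. Hence $\Sigma$ and $\sigma^2=\operatorname{tr}\Sigma$ are determined. ∎
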